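# Sharp and State-Space-Free Objective Discrepancy for Posterior Hybrid Bayesian Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian offline reinforcement learning (RL) evaluates a policy under a belief over dynamics models. Posterior Hybrid Bayesian Belief (PhyB) makes this tractable by drawing $N$ models and combining the $k$ most pessimistic ones. The existing bound on the resulting objective discrepancy grows with $\log(|\mathcal S||\mathcal A|)$, so it is vacuous in continuous control. We prove a bound for arbitrary state and action spaces, with no smoothness assumption. With $H=1/(1-\gamma)$, the logarithmic term can be replaced by $\min\{\log|\mathcal S|,\,H\log(N/k)\}$ when $k\le N/2$, and a refined bound covers every $k\le N$. Matching lower bounds determine the worst-case discrepancy up to universal constants. For rewards bounded by one and large $N$, it is of order $H^{5/2}/\sqrt N$ when $k=N/2$ and of order $H^{3/2}/\sqrt N+H^3/N$ when $k=N$. The results require a lower bound on the temperature, and we find the exact threshold for $\gamma$-contraction.

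## 1 Introduction

An offline dataset rarely identifies the transition dynamics. Bayesian methods therefore keep a distribution over models and tilt it toward those under which the policy performs badly (Guo et al., 2022). In practice, a finite ensemble stands in for this distribution.

PhyB, introduced by Lin, Wang and Zheng (2026), ranks the ensemble at every state–action pair and takes a Boltzmann average of the $k$ lowest predictions. Their Theorem 1 bounds the gap between the resulting Bellman fixed point and the Bayesian objective through a union bound over state–action pairs.

Two dependencies make this union bound hard to remove. The same models are reused at every step, so the states visited are correlated with the sampling error at those states. In addition, the pessimistic ranking steers the trajectory toward states where this error is most negative.

This leads to our question: *How large can the objective discrepancy of PhyB be when the state space is unrestricted?*

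We answer it up to universal constants. Our contributions are the following.

**Temperature Threshold.** We determine exactly how much model disagreement the evaluation operator tolerates while remaining a $\gamma$-contraction (Theorem 1).

**State-Space-Free Discrepancy.** We show that the dependence on $|\mathcal A|$ disappears and that the dependence on $|\mathcal S|$ saturates (Theorem 2).

**Optimality.** We prove matching lower bounds, with no logarithmic gap (Theorem 3 and Corollary 1).

## 2 Preliminaries and Notations

### 2.1 Markov Decision Process and Dynamics Belief

The spaces $\mathcal S$ and $\mathcal A$ are standard Borel, $z=(s,a)$ denotes a state–action pair, and all functions are measurable. The reward satisfies $|r|\le R_{\max}$, the initial distribution is $\rho_0$, and $\gamma\in(0,1)$. A stationary policy $\pi$ is fixed.

The prior $\mathbb P$ is a distribution on a family $\Theta$ of transition kernels, with $\tau(\cdot|z)$ jointly measurable in $(\tau,z)$. The rows of a random model may be arbitrarily dependent. We write
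$$\tau f(z)=\mathbb E_{s'\sim\tau(\cdot|z),\,a'\sim\pi(\cdot|s')}[f(s',a')].$$
The ensemble $\mathcal T=(\tau_1,\dots,\tau_N)$ is drawn i.i.d. from $\mathbb P$. For $1\le k\le N$, set
$$H=\frac1{1-\gamma},\qquad V_{\max}=HR_{\max},\qquad \kappa=1-\frac{\gamma k}{N},\qquad \mathcal Q=\{Q:\|Q\|_\infty\le V_{\max}\}.$$
The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### 2.2 PhyB and Its Existing Guarantee

For $x\in\mathbb R^N$ with order statistics $x_{(1)}\le\dots\le x_{(N)}$ and a temperature $\lambda>0$, let
$$F(x)=\sum_{i=1}^k\alpha_ix_{(i)},\qquad \alpha_i=\frac{e^{-x_{(i)}/\lambda}}{\sum_{j\le k}e^{-x_{(j)}/\lambda}}.$$
Lin et al. (2026) construct their posterior so that the posterior mean of $\tau Q(z)$ equals the prior expectation of this weighted sum. Their evaluation operator and theoretical operator are thus
$$\mathcal B^\pi Q(z)=r(z)+\gamma F\big(\tau_1Q(z),\dots,\tau_NQ(z)\big),\qquad \bar{\mathcal B}^\pi Q=\mathbb E_{\mathcal T}[\mathcal B^\pi Q].$$
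Let $Q^\pi$ and $\bar Q$ be the respective fixed points. The Bayesian objective is $\eta(\pi)=\mathbb E_{\rho_0,\pi}[\bar Q]$.

Their Theorem 1 asserts that $\mathcal B^\pi$ is a $\gamma$-contraction and that, with probability at least $1-\delta$,
$$\big|\mathbb E_{\rho_0,\pi}[Q^\pi]-\eta(\pi)\big|\le 2\gamma V_{\max}H\sqrt{\frac{\sum_i\alpha_i^2}{2}\log\frac{2|\mathcal S||\mathcal A|}{\delta}}.\tag{1}$$
Their proof adds a lower bound on $\lambda$. It also applies Hoeffding's inequality to order statistics with data-dependent weights, which are not independent. We do not rely on (1).

## 3 Objective Discrepancy of PhyB

We first settle when the fixed points are well defined and then bound the distance between them. The proofs appear in Appendix A.

### 3.1 Formulation

**Definition 1 (Disagreement and Discrepancy).** The model disagreement and the objective discrepancy are
$$\Delta=\sup_{Q\in\mathcal Q}\ \sup_{\tau,\tau'\in\Theta}\|\tau Q-\tau'Q\|_\infty\le2V_{\max},\qquad \mathrm{Err}=\big|\mathbb E_{\rho_0,\pi}[Q^\pi]-\eta(\pi)\big|.$$

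**Theorem 1 (Temperature Threshold).** Let $c_1=\infty$. For $k\ge2$, let $c_k>1$ solve $(k-1)(c_k-1)e^{c_k}=1$.

- If $\Delta\le c_k\lambda$, then $\mathcal B^\pi$ and $\bar{\mathcal B}^\pi$ are monotone $\gamma$-contractions of $\mathcal Q$. If $\Delta<c_k\lambda$, their iterates converge to $Q^\pi$ and $\bar Q$ from every bounded initial function.
- If $c_k\lambda<\Delta\le2V_{\max}$, there is an instance with disagreement $\Delta$ on which, with positive probability, $\mathcal B^\pi$ is not a $\gamma$-contraction of $\mathcal Q$.

**Remark (A Temperature Condition Is Necessary).** Inequality (1) also fails at low temperature. Take $k=N\ge2$ and $\lambda=V_{\max}/\log N$. From an initial state of reward zero, each model moves deterministically to one of two absorbing states. With prior probability $1/N$ it chooses the one with reward $-R_{\max}$, and otherwise the one with reward zero.

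An ensemble contains a losing model with probability at least $1/2$, and such models then carry weight at least $1/2$. Hence $\eta(\pi)\le-\gamma V_{\max}/4$. With probability at least $1/4$ the ensemble contains no losing model. In that case all weights equal $1/N$ and $\mathrm{Err}\ge\gamma V_{\max}/4$, while the right side of (1) tends to zero as $N\to\infty$.

### 3.2 Theoretical Analysis

For $1\le n\le\infty$, define
$$L_n=\min\Big\{\log n,\ H\log\frac Nk\Big\}+\log\frac2\delta .$$

**Theorem 2 (State-Space-Free Discrepancy).** Let $\delta\in(0,1)$ and assume $\Delta\le\lambda\min\{1,4\kappa\}$. With probability at least $1-\delta$,
$$\mathrm{Err}\le C\gamma V_{\max}\min\left\{1,\ \ H\sqrt{\frac{\kappa\log(2|\mathcal S|/\delta)}{k}},\ \ H\sqrt{\frac{\kappa L_\infty}{k}}+\frac{H^2}{N}\right\}.\tag{2}$$
If $k\le N/2$, then with probability at least $1-\delta$,
$$\mathrm{Err}\le C\gamma H\Delta\sqrt{L_{|\mathcal S|}/k}.\tag{3}$$

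**Remark (Comparison of the Bounds).** Since $\sum_i\alpha_i^2\ge1/k$, the middle term of (2) implies (1) up to a universal constant. It also removes $|\mathcal A|$ and gains the factor $\sqrt\kappa$. The main improvement is the last term, which involves neither $\mathcal S$ nor $\mathcal A$.

**Remark (Comparison of the Assumptions).** The proof of (1) assumes $\lambda>\gamma H\Delta/2$, where we read its disagreement parameter uniformly over $\mathcal Q$ and over ensembles. It obtains the contraction modulus $\gamma(1+\Delta/(2\lambda))$. For $\gamma\ge2/3$, that assumption implies ours. For $k\le3N/4$, ours is simply $\lambda\ge\Delta$, which is weaker by a factor of order $H$.

**Remark (Idea of the Proof).** The discrepancy is a discounted sum of sampling errors along a trajectory that chooses one model per step. Up to time $t$, these choices have likelihood ratio at most about $(N/k)^t$ relative to uniform choices. Under uniform choices, the trajectory has used at most $t$ models. Redrawing them changes the sampling error little and makes the error function independent of the current state.

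## 4 Optimality of the Discrepancy Bound

### 4.1 Challenges in Attaining the Bound

A matching lower bound must produce three effects.

The first is local fluctuation. When an escape probability lies near the pruning level $1-k/N$, the value of a single state fluctuates by $V_{\max}H\sqrt{\kappa/k}$. We adapt this mechanism from Deng et al. (2025).

The second is selection. Pruning can guide a trajectory to the worst of $(N/k)^{cH}$ independent copies of that state within one effective horizon.

The third is reuse. A state can record which models have acted and detect a repetition, which occurs within the horizon with probability of order $\min\{1,H^2/N\}$.

### 4.2 Matching Lower Bounds

**Theorem 3 (Lower Bound).** There is a universal $\delta_0>0$ with the following property. Let $\gamma\ge4/5$, $\lambda\ge2V_{\max}$, $0<\delta\le\delta_0$ and $1\le k\le N$.

- For every $2\le n\le\infty$, there is a finite instance with at most $n$ states on which, with probability greater than $\delta$,
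$$\mathrm{Err}\ge cV_{\max}\min\big\{1,\,H\sqrt{\kappa L_n/k}\big\}.$$
- There is an instance with a continuous state space on which $\mathrm{Err}\ge cV_{\max}\min\{1,H^2/N\}$ almost surely.

Both instances have one action and deterministic models.

Fix $R_{\max},\gamma,\lambda,N,k,\delta$. Let $\mathrm{Err}^*(n)$ be the least number that bounds $\mathrm{Err}$ with probability at least $1-\delta$ on every instance with at most $n$ states. The value $n=\infty$ allows all standard Borel spaces.

**Corollary 1 (Exact Rate).** Let $\gamma\ge4/5$, $\delta\le\delta_0$ and $\lambda\min\{1,4\kappa\}\ge2V_{\max}$. Then
$$\mathrm{Err}^*(\infty)\asymp V_{\max}\min\left\{1,\ H\sqrt{\frac{\kappa\,\big(H\log(N/k)+\log(2/\delta)\big)}{k}}+\frac{H^2}N\right\}.$$
If also $k/N\le1-\sqrt{1-\gamma}$, then for every $n\ge2$,
$$\mathrm{Err}^*(n)\asymp V_{\max}\min\big\{1,\,H\sqrt{\kappa L_n/k}\big\}.$$

**Remark (Ensemble Size).** Fix $\delta$ and a target error $aR_{\max}$ with $a\le1$. For the ratio $k=N/2$ used by Lin et al. (2026), the necessary and sufficient ensemble size is of order $H^4\min\{\log|\mathcal S|,H\}/a^2$. For $k=N$ and unrestricted states, it is of order $H^3/a^2$.

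## 5 Related Works

### 5.1 Pessimistic Beliefs in Bayesian RL

The closest work is Lin et al. (2026). It builds on Guo et al. (2022), who prove contraction for the expected $k$-th order statistic of an ensemble. Wang and Zhou (2023) prove asymptotic convergence of Q-learning with sampled posterior risk measures. Boltzmann averaging is known not to be a non-expansion in general (Littman and Szepesvári, 1996; Asadi and Littman, 2017). Theorem 1 refines the gradient calculation by which Lin et al. prove monotonicity for $\lambda\ge\Delta$.

### 5.2 Sampling Error in Dynamic Programming

As $\lambda\to\infty$, $F$ becomes an empirical conditional value-at-risk (CVaR). Tabular guarantees for iterated CVaR and related criteria appear in Deng et al. (2025) and Mortensen and Talebi (2026). The factor $\kappa$ already occurs in the lower bound of Deng et al. Our variance calculation follows the total-variance method of Azar et al. (2013).

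For continuous states, robust and risk-averse guarantees have been obtained under Lipschitz assumptions (Wang et al., 2024; Chávez and Li, 2026). Pla et al. (2026) remove the dependence on the number of exogenous contexts in a risk-neutral problem. Sparse sampling (Kearns et al., 2002) avoids $|\mathcal S|$ by drawing fresh samples at every node of a tree. Its iterated-CVaR version (Pariente and Indelman, 2026) has an error bound exponential in the horizon. Theorem 2 uses one shared ensemble and is polynomial in the horizon. Its proof combines a standard exponential change of measure with the sample-replacement idea of algorithmic stability (Bousquet and Elisseeff, 2002).

## 6 Discussion and Conclusion

A finite ensemble approximates the PhyB objective on any state space, and Corollary 1 gives the worst-case error up to constants. Once $\log|\mathcal S|$ exceeds $H\log(N/k)$, the leading term no longer grows with the number of states.

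Like (1), our results concern a fixed policy and a single ensemble. The discrepancy bounds do not cover temperatures below the stated condition. The lower bounds apply to the PhyB fixed point, and other estimators of $\eta(\pi)$ may do better. For a prescribed finite number of states and $k/N>1-\sqrt{1-\gamma}$, our bounds match only up to the additive term $V_{\max}H^2/N$.

## References

- Asadi, K. and Littman, M. L. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2, 2002.
- Chávez, C. and Li, Y. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.
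- Deng, Z., Khan, S., and Zou, S. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. *AISTATS*, 2025.
- Guo, K., Shao, Y., and Geng, Y. Model-based offline reinforcement learning with pessimism-modulated dynamics belief. *NeurIPS*, 2022.
- Kearns, M., Mansour, Y., and Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.
- Lin, H., Wang, P., and Zheng, N. Regularized offline policy optimization with posterior hybrid Bayesian belief. *ICML*, 2026. arXiv:2606.00680.
- Littman, M. L. and Szepesvári, C. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.
- Mortensen, O. and Talebi, M. S. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.
- Pariente, Y. and Indelman, V. Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554, 2026.
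- Pla, C., Richard, H., Abeille, M., and Perchet, V. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
- Wang, S., Meng, J., Si, N., Blanchet, J., and Zhou, Z. Learning optimal distributionally robust stochastic control in continuous state spaces. arXiv:2406.11281, 2024.
- Wang, Y. and Zhou, E. Bayesian risk-averse Q-learning with streaming observations. arXiv:2305.11300, 2023.
- Zubkov, A. M. and Serov, A. A. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 57(3), 2013.

## A Proofs

We rescale $r$ and $\lambda$ together so that $V_{\max}=1$. Then $|r|\le1/H$ and $\Delta\le2$. Put
$$\varepsilon=1-k/N,\qquad m=ke^{-2\Delta/\lambda},\qquad\theta=\log(N/m).$$
Since $\kappa=1/H+\gamma\varepsilon$, we have $\max\{1/H,\varepsilon\}\le\kappa\le1/H+\varepsilon$. Let $\mathcal W$ be the set of probability vectors in $\mathbb R^N$ whose entries are at most $1/m$. The *spread* of a vector is its largest entry minus its smallest.

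### A.1 The Temperature Threshold

The weights $\alpha_i$ are non-increasing. Hence $F(x)$ is at most the average of the $k$ smallest entries, and so
$$\min_ix_i\le F(x)\le\frac1{|I|}\sum_{i\in I}x_i\qquad\text{for every index set with }|I|\ge k.\tag{4}$$

**Lemma 1 (Linearization).** Suppose $\Delta\le c_k\lambda$. If $x,y$ have spread at most $\Delta$, then $F(y)-F(x)=\langle w,y-x\rangle$ for some $w\in\mathcal W$ that is a Borel function of $(x,y)$.

*Proof.* Every point of the segment from $x$ to $y$ has spread at most $\Delta$. The segment splits into finitely many closed pieces, on each of which $F$ equals the Boltzmann average $F_I$ over a fixed set $I$ of $k$ indices. At a point $u$ of such a piece, write $\alpha_j$ for the weight of coordinate $j\in I$. Then
$$\partial_jF_I(u)=\alpha_j\Big(1-\frac{u_j-F_I(u)}\lambda\Big).$$
These derivatives sum to one, and each is at most $k^{-1}e^{\Delta/\lambda}(1+\Delta/\lambda)\le1/m$.

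Let $a_i=(u_j-u_i)/\lambda\le c_k$. The $j$-th derivative is nonnegative exactly when $\sum_{i\in I}(a_i-1)e^{a_i}\le0$. The term $i=j$ equals $-1$, and each other term is at most $1/(k-1)$. Thus $\nabla F_I(u)\in\mathcal W$, and integration along the segment gives $w$.

For a Borel choice, order the vertices of the polytope $\mathcal W$ and interpolate between the first minimizer and the first maximizer of $\langle\cdot,y-x\rangle$. ∎

**Proof of Theorem 1.** By (4), both operators send $Q$ to a function of norm at most $1-\gamma+\gamma\|Q\|_\infty$, so they preserve $\mathcal Q$. Lemma 1 gives monotonicity and contraction for $\mathcal B^\pi$. Taking expectations gives them for $\bar{\mathcal B}^\pi$.

If $\Delta<c_k\lambda$, choose $a>1$ with $a\Delta\le c_k\lambda$. The same argument applies on the ball of radius $a$, which the iterates of any bounded function enter after finitely many steps.

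For the converse, take states $s_1,s_2$, one action, and two equally likely models. The first always moves to $s_1$. The second moves to $s_2$ with probability $p=\Delta/2$, and otherwise to $s_1$. The disagreement is $\Delta$.

Suppose the ensemble contains exactly $k-1$ copies of the first model. For $Q(s_1)=-1+x$ and $Q(s_2)=1$ with small $x\ge0$, the value of $F$ is
$$-1+x+h\big(p(2-x)\big),\qquad h(u)=\frac{u}{1+(k-1)e^{u/\lambda}}.$$
We have $h'(\Delta)<0$ when $\Delta>c_k\lambda$. The derivative in $x$ at zero then exceeds one, which rules out $\gamma$-contraction. ∎

### A.2 The Upper Bound

The assumption of Theorem 2 and the inequality $\varepsilon\le\log(N/k)$ give
$$e^{-2}k\le m\le k,\qquad H\theta\le9H\log(N/k)+8,\qquad\varepsilon':=1-m/N\le9\kappa.\tag{5}$$

Define the sampling error
$$\xi(z)=F\big((\tau_i\bar Q(z))_i\big)-\mathbb E_{\mathcal T}F\big((\tau_i\bar Q(z))_i\big).$$
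Apply Lemma 1 to $(\tau_i\bar Q(z))_i$ and $(\tau_iQ^\pi(z))_i$ to obtain $w(z)\in\mathcal W$. Define the kernels
$$P^wf(z)=\sum_iw_i(z)\,\tau_if(z),\qquad\hat Pf=\frac1N\sum_i\tau_if,\qquad\bar Pf=\mathbb E_{\tau\sim\mathbb P}[\tau f].$$
Subtracting the Bellman equations gives $Q^\pi-\bar Q=\gamma\xi+\gamma P^w(Q^\pi-\bar Q)$. Set
$$\nu_0=\rho_0\otimes\pi,\qquad\nu_t=\nu_0(P^w)^t,\qquad d=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_t .$$
Writing $d(f)$ for the integral of $f$ against $d$, iteration yields
$$\mathrm{Err}=\gamma H\,|d(\xi)|.\tag{6}$$
The Bellman equations also give $\mathrm{Err}\le2\gamma$. The probability measure $d$ depends on the ensemble, and the next lemma controls this dependence.

**Lemma 2 (Decoupling).** Let $g(z;\mathcal T)$ be bounded, with $\mathbb E e^{g(z;\mathcal T)}\le1$ for every $z$. Suppose that replacing one model changes $g(z;\mathcal T)$ by at most $b$, for every $z$. Then
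$$\mathbb E e^{d(g)}\le\min\{|\mathcal S|,\ e^{H(\theta+b)}\}.$$

*Proof.* Under $d$, the action given the state has law $\pi$. For finite $\mathcal S$, Jensen's inequality therefore gives
$$e^{d(g)}\le d(e^g)\le\sum_s\int e^{g(s,a)}\pi(da|s).$$
Taking expectations proves the first bound.

For the second, $w_i\le1/m$ implies $P^w\le e^\theta\hat P$ as positive kernels. Consequently,
$$e^{\nu_t(g)}\le\nu_t(e^g)\le\frac{e^{t\theta}}{N^t}\sum_{i_1,\dots,i_t}\nu_0\tau_{i_1}\cdots\tau_{i_t}\big(e^{g(\cdot;\mathcal T)}\big).$$
Fix a sequence $(i_1,\dots,i_t)$, with repetitions allowed. Form $\mathcal T'$ by replacing the models whose indices occur in it with independent copies. Then $\mathcal T'$ has the law of $\mathcal T$ and is independent of $(\tau_{i_1},\dots,\tau_{i_t})$. Moreover, $g(\cdot;\mathcal T)\le g(\cdot;\mathcal T')+tb$.

By Fubini's theorem, the corresponding summand has expectation at most $e^{tb}$. Thus
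$$\mathbb E\exp\{\nu_t(g)-t(\theta+b)\}\le1.$$
Average the exponents with weights $(1-\gamma)\gamma^t$ and use convexity of the exponential. Since $\sum_t(1-\gamma)\gamma^tt\le H$, the claim follows. ∎

We use Lemma 2 with either of the pairs
$$(\ell,\chi)=\big(\log(2|\mathcal S|/\delta),\,0\big)\qquad\text{or}\qquad(\ell,\chi)=\big(H\theta+\log(2/\delta),\,1\big),$$
the first only for finite $\mathcal S$. For the second pair, (5) gives $\ell\le CL_\infty$. By Markov's inequality,
$$\Pr\{d(g)>\ell+\chi Hb\}\le\delta/2.\tag{7}$$
The final bounds are deterministic, so the better pair can be chosen in advance.

**Lemma 3 (Concentration at One Pair).** For all $z$ and $u\in\mathbb R$,
$$\log\mathbb Ee^{u\xi(z)}\le u^2k\Delta^2/m^2.$$

*Proof.* We may assume $\Delta>0$. We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). It states that if $Z$ is a bounded function of independent variables and $Z_i$ does not depend on the $i$-th one, then for all real $u$,
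$$u\,\mathbb E[Ze^{uZ}]-\mathbb E[e^{uZ}]\log\mathbb E[e^{uZ}]\le\sum_i\mathbb E\big[e^{uZ}\varphi(-u(Z-Z_i))\big],$$
where $\varphi(x)=e^x-x-1$.

The variables $X_i=\tau_i\bar Q(z)$ lie in a deterministic interval of length $\Delta$. Let $Z=F(X)$, and define $Z_i$ by raising $X_i$ to the upper endpoint. Lemma 1 gives $|Z-Z_i|\le\Delta/m$. The difference vanishes unless $X_i$ is among the $k$ smallest entries, with ties broken by index.

Put $G(u)=\log\mathbb Ee^{u\xi(z)}$ and $K=k\Delta^2/m^2$. Since $\varphi(x)\le x^2$ on $[-1,1]$, we get $uG'(u)-G(u)\le Ku^2$ for $|u|\le m/\Delta$. Integrating $(G(u)/u)'\le K$ from zero gives $G(u)\le Ku^2$ in this range. For $|u|>m/\Delta$, the bound $|\xi|\le\Delta$ gives $G(u)\le|u|\Delta\le u^2\Delta^2/m\le Ku^2$. ∎

When $k$ is close to $N$ we also need a variance bound. Define
$$v=\bar P(\bar Q^2)-(\bar P\bar Q)^2,\qquad\zeta=(\bar P-\hat P)(\bar Q^2).$$
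The function $v$ is deterministic, and $\mathbb E\zeta(z)=0$.

**Lemma 4 (Total Variance).** For every ensemble, $d(v-\zeta)\le50\kappa$.

*Proof.* Every $w\in\mathcal W$ satisfies $\min\{w_i,1/N\}\ge(m/N)w_i$. Its total variation distance from the uniform vector is therefore at most $\varepsilon'$. Decompose
$$v-\zeta=(\hat P-P^w)(\bar Q^2)+\big[P^w(\bar Q^2)-\bar Q^2\big]+\big[\bar Q^2-(\bar P\bar Q)^2\big].$$
The first term is at most $\varepsilon'$, because $0\le\bar Q^2\le1$. The second has $d$-integral at most $1/H$, because $dP^w-d=(1-\gamma)(dP^w-\nu_0)$.

For the third, Lemma 1 with $x=0$ shows that $F((\tau_i\bar Q(z))_i)$ is within $2\varepsilon'$ of $\hat P\bar Q(z)$. Taking expectations and using the Bellman equation for $\bar Q$ gives $|\bar Q-\bar P\bar Q|\le2/H+2\varepsilon'$. The third term is thus at most $4/H+4\varepsilon'$.

The total is at most $5(1/H+\varepsilon')\le50\kappa$, by (5). ∎

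**Proof of Theorem 2.** If $\Delta=0$, then $\xi=0$ and there is nothing to prove. Otherwise let $\sigma\in\{-1,1\}$.

*Case 1: $k\le N/2$.* For $u>0$, Lemmas 1 and 3 show that
$$g=\sigma u\xi-u^2k\Delta^2/m^2$$
satisfies the hypotheses of Lemma 2 with $b=u\Delta/m$. Take $u=(m/\Delta)\sqrt{\ell/k}$ and apply (7) for both signs. With probability at least $1-\delta$,
$$|d(\xi)|\le\frac{2\Delta\sqrt{k\ell}+\chi H\Delta}{m}.$$
If $\chi=1$, then $\ell\ge H\log2$. So for either pair the right side is at most $C\Delta(\sqrt{\ell/k}+\ell/k)$. Since also $|\xi|\le\Delta$, we obtain $|d(\xi)|\le C\Delta\sqrt{\ell/k}$.

Equation (6) now gives (3). Inequality (2) follows from $\kappa\ge1/2$, $\Delta\le2$ and $\mathrm{Err}\le2\gamma$.

*Case 2: $k>N/2$.* For $0<y\le1/8$ and fixed $z$, consider the centered variable
$$X=\sigma my\,\xi(z)+4Ny^2\zeta(z).$$
By Lemma 1, replacing a model $\tau$ with $\tau'$ changes $X$ by at most
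$$y\,|\tau\bar Q(z)-\tau'\bar Q(z)|+4y^2\,|\tau(\bar Q^2)(z)-\tau'(\bar Q^2)(z)|\le3y.\tag{8}$$
The law of total variance gives $\operatorname{Var}(\tau\bar Q(z))\le v(z)$. It also gives $\operatorname{Var}(\tau(\bar Q^2)(z))\le4v(z)$, since squaring is $2$-Lipschitz on $[-1,1]$.

Reveal the models one at a time. By (8), each Doob martingale increment of $X$ has absolute value at most one. A variance is half the mean squared difference of two independent copies, so (8) also bounds the conditional variance of each increment by
$$2y^2v(z)+128y^4v(z)\le4y^2v(z).$$
Using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain $\mathbb Ee^X\le e^{4Ny^2v(z)}$.

Therefore $g=\sigma my\xi+4Ny^2(\zeta-v)$ satisfies the hypotheses of Lemma 2 with $b=3y$. By (7) for both signs and Lemma 4, with probability at least $1-\delta$,
$$m\,|d(\xi)|\le\frac{\ell}{y}+200\kappa Ny+3\chi H.$$
Choose $y=\min\{1/8,\sqrt{\ell/(\kappa N)}\}$. Since $m\asymp k\asymp N$, equation (6) gives
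$$\mathrm{Err}\le C\gamma\Big(H\sqrt{\frac{\kappa\ell}k}+\frac{H\ell}k+\frac{\chi H^2}N\Big).$$
Because $\kappa\ge1/H$, the first term is at least $\sqrt{H\ell/k}$. It dominates the second when $H\ell\le k$. When $H\ell>k$, it exceeds one and we use $\mathrm{Err}\le2\gamma$ instead. This proves (2). ∎

### A.3 The Lower Bound

Here $H\ge5$ and $\lambda\ge2$, so Theorem 1 applies to every instance. There is one action, which we omit from the notation. Put
$$\beta=H\sqrt{\kappa/k},\qquad t(\ell)=\min\{1,\beta\sqrt{\ell/70}\}.$$

We use the following inequality of Zubkov and Serov (2013). If $X\sim\mathrm{Bin}(N,p)$ with $0<p<1$, and $0\le j\le Np$ is an integer, then
$$\Pr\{X\le j\}\ge\Phi\Big(-\sqrt{2N\,\mathrm{KL}(j/N\,\|\,p)}\Big).$$
Here $\Phi$ is the standard normal distribution function and KL is the binary relative entropy. The elementary bounds $\Phi(-x)\ge e^{-x^2}/4$ and $\mathrm{KL}(q\|p)\le(q-p)^2/(p(1-p))$ give
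$$\Pr\{X\le j\}\ge\frac14\exp\Big(-\frac{2(Np-j)^2}{Np(1-p)}\Big).\tag{9}$$

**Lemma 5 (Local Fluctuation).** There is an instance with two states $x$ and $\top$, where $\top$ is absorbing, such that $\bar Q(x)=0$ and
$$\Pr\{Q^\pi(x)\le-t(\ell)/2\}\ge e^{-\ell}\qquad\text{for all }\ell\ge28.$$

*Proof.* Give $\top$ reward $1/H$, so that its value is one, and give $x$ reward $-1/H$. With prior probability $p$ a model moves from $x$ to $\top$, and otherwise it stays at $x$. Let $J\sim\mathrm{Bin}(N,p)$ count the models that move.

Put $\omega=e^{-1/\lambda}\ge e^{-1/2}$. When $Q(x)=0$ and $Q(\top)=1$, the value of $F$ at $x$ is
$$f(J)=\frac{\omega j}{k-j+\omega j},\qquad j=(J-N+k)_+.$$
As a function on $[0,N]$, $f$ is convex and nondecreasing, with $f(0)=0$, $f(N)=1$ and $\omega j/k\le f\le j/k$. By continuity we can choose $p$ so that $\mathbb Ef(J)=y_0:=(1-\gamma)/\gamma$. Then $\bar Q(x)=0$.

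Let $J_0=N-k+j_0$ solve $f(J_0)=y_0$. The bounds on $f$ give
$$k/H\le j_0\le2.07k/H\le k/2.$$
Jensen's inequality gives $Np\le J_0$, so $J$ is stochastically dominated by $\mathrm{Bin}(N,J_0/N)$. The variance $v_0=J_0(k-j_0)/N$ of this binomial satisfies
$$v_0\ge\frac{\kappa k}2,\qquad\frac1{v_0}=\frac1{J_0}+\frac1{k-j_0}\le\frac1{J_0}+2.$$

Write $t=t(\ell)$ and apply (9) at $\lfloor J_0-tj_0\rfloor$. This integer is within $tj_0+\min\{1,J_0\}$ of $J_0$, and $\min\{1,J_0\}^2/v_0\le3$. Hence
$$\Pr\{J\le J_0-tj_0\}\ge\tfrac14e^{-12-4t^2j_0^2/v_0}\ge e^{-14-35t^2/\beta^2}\ge e^{-\ell}.$$

On this event, convexity gives $f(J)\le(1-t)y_0$. Take $Q(x)=-t/2$ and $Q(\top)=1$. Lowering $Q(x)$ from zero can only reduce the total Boltzmann weight of the moving models. Therefore
$$\mathcal B^\pi Q(x)\le-(1-\gamma)+\gamma\Big[-\frac t2+\Big(1+\frac t2\Big)(1-t)y_0\Big]\le-\frac t2.$$
Thus $\mathcal B^\pi Q\le Q$, and monotonicity gives $Q^\pi\le Q$. ∎

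**Proof of Theorem 3.** Set $\delta_0=e^{-28}/2$, and let
$$\ell_\delta=\log\frac1{2\delta}\ge28,\qquad\ell_*=\min\{\log n,\,H\log(N/k)\}.$$

*Case 1: $\ell_*\le40\ell_\delta$ or $\beta>1/20$.* Start the instance of Lemma 5 at $x$. With probability at least $2\delta$,
$$\mathrm{Err}\ge t(\ell_\delta)/2\ge c\min\{1,\beta\sqrt{L_n}\}.$$

*Case 2: $\ell_*>40\ell_\delta$ and $\beta\le1/20$.* Now $\ell_*>1000$ and $L_n\le2\ell_*$. We build a tree that selects an unfavorable copy of $x$.

*Size of the tree.* Either $\varepsilon\ge1/2$ or $\log(N/k)\le2\varepsilon$. In both situations $\varepsilon H\ge1$. The integers
$$b_0=\lfloor2N/k\rfloor\ge\max\{2,N/k\},\qquad D_0=\lfloor\varepsilon H\rfloor\ge\varepsilon H/2$$
then satisfy $D_0\log b_0\ge H\log(N/k)/6$.

For $n=\infty$, take $(b,D)=(b_0,D_0)$. For finite $n$, put $M=\lfloor n/2\rfloor$ and take
$$b=\min\{b_0,M\},\qquad D=\min\{D_0,\lfloor\log M/\log b\rfloor\}.$$
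If $(b,D)\ne(b_0,D_0)$, then $D\log b\ge\frac12\log M\ge\frac14\log n$. So in every case
$$\ell:=D\log b\ge\ell_*/6\ge28,\qquad2b^D\le n.$$

*The instance.* Take a complete $b$-ary tree of depth $D$ and start at its root. Each leaf is a copy of $x$ from Lemma 5, and all leaves share the state $\top$. There are at most $2b^D\le n$ states.

Internal nodes have reward zero. At an internal node, a model moves to each particular child with prior probability $\varepsilon/(2b)$, and otherwise it stays. The prior makes these choices independently across all states. The function that is zero on the tree and one at $\top$ is the fixed point $\bar Q$, so $\eta(\pi)=0$.

*A path to an unfavorable leaf.* The values of the $e^\ell$ leaves are independent. By Lemma 5, with probability at least $1-1/e$ some leaf has value at most $-t(\ell)/2$. Condition on the transitions at the leaves and take the first such leaf.

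Call an internal node on the path to this leaf *good* if at least $k$ models stay there and at least $\varepsilon k/8$ move to the next node of the path. The number of models that leave is binomial with mean $\varepsilon N/2=(N-k)/2$. The number that move to the next node is binomial with mean at least $\varepsilon k/4$.

By Chernoff's bounds, some node of the path fails to be good with probability at most
$$D\big(e^{-\varepsilon N/6}+e^{-\varepsilon k/32}\big)\le2\varepsilon H\,e^{-12.5(\varepsilon H)^2}<0.01.$$
Here we used $k\ge400\kappa H^2\ge400\varepsilon H^2$, which follows from $\beta\le1/20$.

*Propagation to the root.* Let $u$ be a good node whose successor $u'$ on the path has $Q^\pi(u')<0$. Choose $k$ models of which a fraction $\mu\ge\varepsilon/8$ move to $u'$ and the rest stay at $u$. By (4),
$$Q^\pi(u)\le\gamma\big[\mu Q^\pi(u')+(1-\mu)Q^\pi(u)\big].$$
Rearranging gives
$$Q^\pi(u)\le\frac{Q^\pi(u')}{1+(1-\gamma)/(\gamma\mu)}\le e^{-10/(\varepsilon H)}Q^\pi(u').$$
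Since $D\le\varepsilon H$, the root has value at most $-e^{-10}t(\ell)/2$ with probability greater than $1/2$. As $\ell\ge L_n/12$, this proves the first claim.

*The reuse term.* The states are the finite sequences in $[0,1]$, all with reward zero, and an absorbing state $\bot$ with reward $-1/H$. Start at the empty sequence. Each model carries a label $U$, uniform on $[0,1]$ under the prior. It moves from a sequence to $\bot$ if $U$ occurs in that sequence, and otherwise it appends $U$.

Almost surely, a fresh ensemble has no label in a given sequence. Hence $\bar Q$ vanishes outside $\bot$, and $\eta(\pi)=0$.

For a fixed ensemble, (4) gives $Q^\pi\le r+\gamma\hat PQ^\pi$. The value of the initial state is therefore at most $-\mathbb E[\gamma^T]$, where $T$ is the hitting time of $\bot$ when a model index is drawn uniformly at each step.

Let $h=\lceil H\rceil$. A repetition among the first $h$ indices forces $T\le h$. Since $H\ge5$, we have $\gamma^h\ge1/4$ and $h(h-1)\ge0.8H^2$. Therefore
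$$\mathrm{Err}\ge\gamma^h\big(1-e^{-h(h-1)/(2N)}\big)\ge0.08\min\{1,H^2/N\}.\qquad∎$$

**Proof of Corollary 1.** Since $\Delta\le2$, the condition on $\lambda$ makes Theorem 2 applicable to every instance. The first statement follows from (2) and the larger of the two bounds in Theorem 3.

For the second statement, Theorem 3 gives the lower bound. If $\log n\le H\log(N/k)$, the middle term of (2) gives the upper bound. Otherwise $L_n=L_\infty$ and $\kappa L_n\ge\varepsilon^2H\ge1$. Then
$$\min\{1,H^2/N\}\le H/\sqrt N\le H\sqrt{\kappa L_n/k},$$
so the last term of (2) gives the upper bound. ∎
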